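\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\PZ}{\mathbf{P}_{\mathbf Z}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\tU}{\widetilde{\mathbf{U}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\cS}{\mathcal{S}}
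\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{\bf A short proof of FDR control for Stab-GKnock,\\ with a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Su, Yuan, Sun, Yi and Li (2023) asserts that their Stab-GKnock procedure controls the false discovery rate (FDR) and the modified FDR in partially linear models at every sample size. We derive both bounds from one reflection and one counting identity, with no martingale and no leave-one-out thresholds. The theorem needs a correction: its subsampling statistic lacks the sufficiency property, and we give a fixed design on which the FDR is arbitrarily close to one. In the projected Gaussian model of that paper, with knockoffs orthogonal to the spline basis, our proof covers every sufficient antisymmetric statistic. It also covers the subsampling statistic on every fixed design, once the data are randomly rotated. For Gaussian designs with uniformly drawn knockoffs, the rotation can be omitted.
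\end{abstract}

\section{Introduction}

The partially linear model (PLM) of \cite{EGRW1986} combines interpretable linear effects with a flexible adjustment for one further variable. It reads
\begin{equation}\label{model}
Y=\bm X^{\T}\bbeta+g(U)+\varepsilon,
\end{equation}
where $\bbeta\in\mathbb R^p$ and the function $g$ are unknown, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(\bm X,U)$. To select variables in (\ref{model}) with control of the false discovery rate \citep{BH1995}, \cite{Su2023} introduced Stab-GKnock. This procedure projects out a spline basis, builds fixed-X knockoffs \citep{BC2015}, and compares each variable with its knockoff by stability selection \citep{MB2010}. Their main result, Theorem 3, asserts finite-sample FDR control. As described in their main text, its proof passes through two exchangeability theorems and a sign-flip lemma, and then invokes the proof of \cite{BC2015}.

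We know of two arguments for this last and hardest step. \cite{BC2015} reduced it to sequential testing, constructed a reverse supermartingale, applied optional stopping, and evaluated a binomial expectation; see \cite{Hemerik2026} for a recent account. \citet[Appendix A]{BCS2020} found a leave-one-out argument, which is the simplest earlier proof we know and the closest to ours. They bound the false discovery proportion by a ratio of null counts and introduce a separate threshold for each variable. They then flip one null sign, and use a lemma comparing the thresholds in pairs (their Lemma 6) to put the terms back over a common denominator. The idea of flipping one sign at a time is theirs. It has been used recently by \cite{Zhang2026} for dependent scores and by \cite{Soloff2026} for the boundary FDR.

In this paper, we observe that flipping a sign just moves the ``$+1$'' of the knockoff+ rule from the numerator to the denominator. The FDR therefore \emph{equals} the expectation of a ratio that is at most $q$ by definition. The preliminary bound, the $p$ thresholds and the comparison lemma all drop out, and one calculation handles both error rates, with ties allowed. The required sign symmetry comes from a single reflection, which replaces the two exchangeability theorems.

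The theorem cannot be proved exactly as printed, because it is false: on a fixed design, row subsampling can tell a variable from its knockoff (Proposition \ref{counter}). We repair this by rotating the data once before subsampling. Theorem \ref{main} then gives both of the original bounds, for every level, tuning parameter and number of subsamples. Its two conditions are both used by \cite{Su2023}, and we also correct a misprint in their thresholds; see Remarks \ref{ties}--\ref{remC2}. Their separate results on power and screening are not considered here.

The rotation is modeled on \cite{HJ2020}, who used invariant measures to dispense with sufficiency for Gaussian designs. That fixed-X knockoffs rest on rotational invariance of the noise was noted by \cite{LB2021}. The orthogonality relations behind our reflection are standard \citep{BC2019,LF2021}.

Section \ref{pre} fixes the setting. Section \ref{method} describes the procedure and states the main theorem. Section \ref{norot} examines the procedure without rotation, and Section \ref{concl} concludes. All proofs are in the appended Supplementary material, of which S.1--S.3 form the complete proof of the main theorem.

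\section{Preliminaries}\label{pre}

We write $[p]=\{1,\dots,p\}$, $\bm e_j$ for a coordinate vector and $\bm 1(\cdot)$ for an indicator, and we set $\min\emptyset=\infty$ and $0/0=0$. For a matrix $\bA$ with $2p$ columns, $\bA_{\swap(j)}$ has columns $j$ and $j+p$ exchanged, and $\bA(I)$ keeps the rows in $I$. For a vector $\bm v$, the vector $\bm v^{(j)}$ has the sign of its $j$-th entry reversed.

\subsection{Review of the knockoff filter}

Let $\bA\in\mathbb R^{n\times 2p}$ hold $p$ features followed by their knockoffs. A statistic $w(\bA,\bm y)\in\mathbb R^p$ is \emph{antisymmetric} if
\begin{equation}\label{anti}
w(\bA_{\swap(j)},\bm y)=w(\bA,\bm y)^{(j)},\qquad j\in[p].
\end{equation}
It is \emph{sufficient} if it is a function of $\bA^{\T}\bA$ and $\bA^{\T}\bm y$. Given its value $\bm W$, put $\mathcal W=\{|W_j|:W_j\ne0\}$ and
\[
R(t)=|\{j:W_j\ge t\}|,\qquad N(t)=|\{j:W_j\le -t\}|.
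\]
At level $q\in(0,1)$, the knockoff threshold is the least $t\in\mathcal W$ with $N(t)/(R(t)\vee1)\le q$. The knockoff+ threshold is the least $t\in\mathcal W$ with $(1+N(t))/(R(t)\vee1)\le q$. Since $q<1$, both have the form
\begin{equation}\label{T}
T=\min\{t\in\mathcal W:\ 1+N(t)\le q\,(R(t)+c)\},
\end{equation}
with $c=1/q$ for knockoff and $c=0$ for knockoff+. The selected set is $\hS=\{j:W_j\ge T\}$.

\begin{remark}\label{ties}
Displays (2.6)--(2.7) of \cite{Su2023} count with strict inequalities, although selection is by $W_j\ge T$. We read this as a misprint, since their estimate $\widehat{\rm FDP}(t)$ uses weak inequalities, as does the proof they invoke. The mixed rule is invalid under ties. If $\lceil1/q\rceil$ signals have $W_j=1$ and many nulls have $W_j=\pm1/2$ with independent fair signs, it selects every positive null.
\end{remark}

\subsection{Recap: Spline projection in PLM}

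A sample of size $n$ from (\ref{model}) satisfies $\bm Y=\bX\bbeta+g(\bm U)+\bm\varepsilon$. Except in Theorem \ref{gauss}, we regard $\bX$ and $\bm U$ as fixed. Let $\bZ\in\mathbb R^{n\times K}$ be the B-spline basis matrix at $\bm U$, and let $\PZ$ be the orthogonal projection onto its column space. Set
\[
\bM=\bI_n-\PZ,\qquad \bX^*=\bM\bX,\qquad \bm Y^*=\bM\bm Y,\qquad \bSigma^*=\bX^{*\T}\bX^*.
\]
The columns of $\bX^*$ may be standardized, which rescales $\bbeta$ and keeps its support.

\subsection{Problem setup}

Let $\cS=\{j:\beta_j\ne0\}$, so that $\cS^c=[p]\setminus\cS$ is the set of nulls. The error rates to be bounded are
\[
{\rm FDR}=\E\left[\frac{|\hS\cap\cS^c|}{|\hS|\vee1}\right],\qquad
{\rm mFDR}=\E\left[\frac{|\hS\cap\cS^c|}{|\hS|+1/q}\right].
\]
We denote by $R_0(t)$ and $N_0(t)$ the counts $R(t)$ and $N(t)$ restricted to $j\in\cS^c$.

\section{Methodology}\label{method}

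\subsection{Stab-GKnock with a random rotation}

\noindent{\bf Step 1: Knockoff features.}
Without using $\bm Y$, choose $\bD={\rm diag}(s_1,\dots,s_p)\succeq0$ and $\tX$ with
\begin{equation}\label{gram}
\tX^{\T}\tX=\bSigma^*,\qquad \tX^{\T}\bX^*=\bSigma^*-\bD,
\end{equation}
and put $\bA=[\bX^*,\tX]$. For invertible $\bSigma^*$ and $\bD\preceq2\bSigma^*$, the usual solution is
\begin{equation}\label{construct}
\tX=\bX^*\{\bI_p-(\bSigma^*)^{-1}\bD\}+\tU\bC,\qquad
\bC^{\T}\bC=2\bD-\bD(\bSigma^*)^{-1}\bD,
\end{equation}
where $\tU$ has orthonormal columns orthogonal to $\bX^*$. We take them orthogonal to $\bZ$ as well.

\medskip
\noindent{\bf Step 2: Knockoff statistics.}
Draw subsets $I_1,\dots,I_L$ of $[n]$, each of size $\lfloor n/2\rfloor$, uniformly and independently. For data $(\bA,\bm y)$ and $\lambda>0$, let $\widehat{\bm b}(I)$ minimize
\begin{equation}\label{lasso}
|I|^{-1}\|\bm y(I)-\bA(I)\bm b\|_2^2+2\lambda\|\bm b\|_1
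\end{equation}
over $\bm b\in\mathbb R^{2p}$. If there are several minimizers, take the one of least Euclidean norm. The selection probability difference (SPD) statistic of \cite{Su2023} is
\begin{equation}\label{spd}
w_j(\bA,\bm y)=\Pi_j-\Pi_{j+p},\qquad
\Pi_k=\frac1L\sum_{l=1}^L\bm 1\big(\widehat b_k(I_l)\ne0,\ \widehat b_k(I_l^c)\ne0\big).
\end{equation}
Exchanging two columns exchanges the corresponding Lasso coefficients, so (\ref{spd}) is antisymmetric. This remains true when $\lambda$ is computed from $(\bA,\bm y)$ by a rule that ignores the order of the columns, such as cross-validation.

Let $\mathcal O$ be the compact group of orthogonal $n\times n$ matrices $\bO$ with $\bO\bZ=\bZ$. Its elements commute with $\bM$. Draw $\bQ$ from the uniform (Haar) distribution on $\mathcal O$, independently of everything else, and compute
\begin{equation}\label{W}
\bm W=w(\bQ\bA,\bQ\bm Y^*).
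\end{equation}
The original procedure has $\bQ=\bI_n$. The rotation changes neither $\bA^{\T}\bA$ nor $\bA^{\T}\bm Y^*$. It only randomizes the coordinates in which rows are subsampled.

\medskip
\noindent{\bf Step 3: Threshold.}
Compute $T$ from (\ref{T}) and report $\hS=\{j:W_j\ge T\}$.

\subsection{Theoretical results}

We work under two conditions.

\begin{Condition}[Projected Gaussian model]\label{C1}
$\bm Y^*\sim N(\bX^*\bbeta,\sigma^2\bM)$.
\end{Condition}

\begin{Condition}[Projected knockoffs]\label{C2}
$\tX$ satisfies (\ref{gram}) and $\bM\tX=\tX$.
\end{Condition}

Condition \ref{C1} is equation (2.13) of \cite{Su2023}. Condition \ref{C2} is equivalent to their assertion that the projected matrix $\bM\tX$ is again a knockoff of $\bX^*$, because a projection preserves the length of a column only if it fixes that column.

Below, $w$ is the SPD statistic or any other antisymmetric statistic. We condition on any independent randomness used in $\tX$ or $w$, such as the subsamples.

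\begin{lemma}[One-coordinate symmetry]\label{flip}
Under Conditions \ref{C1} and \ref{C2}, the vector (\ref{W}) satisfies $\bm W\eqd\bm W^{(j)}$ for every $j\in\cS^c$.
\end{lemma}

The reason is that the reflection exchanging a null feature with its knockoff fixes all other columns and preserves the law of $\bm Y^*$; see S.1. The next lemma, proved in S.2, turns this symmetry into a formula for the error rate.

\begin{lemma}[Moving the $+1$]\label{identity}
Let $\bm W$ be any random vector with $\bm W\eqd\bm W^{(j)}$ for every $j\in\cS^c$. For $c\ge0$, define $T$ by (\ref{T}) and put
\begin{equation}\label{Tprime}
T'=\min\{t\in\mathcal W:\ N(t)\le q\,(1+R(t)+c)\}.
\end{equation}
Then
\begin{equation}\label{key}
\E\left[\frac{R_0(T)}{R(T)+c}\right]=\E\left[\frac{N_0(T')}{1+R(T')+c}\right]\le q.
\end{equation}
\end{lemma}

Together the two lemmas give the corrected form of Theorem 3 of \cite{Su2023}; see S.3.

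\begin{theorem}[FDR control]\label{main}
Assume Conditions \ref{C1} and \ref{C2}, and let $\bm W$ be given by (\ref{W}). For every sample size, fixed design, $\bbeta$, $\sigma>0$ and $q\in(0,1)$, the knockoff threshold gives ${\rm mFDR}\le q$ and the knockoff+ threshold gives ${\rm FDR}\le q$. If $w$ is also sufficient, the same holds with $\bQ=\bI_n$.
\end{theorem}

The last sentence covers every statistic that has the two properties demanded in Step 2 of \cite{Su2023}. The rotation is needed because the SPD statistic has only one of them.

\begin{remark}\label{remC1}
Condition \ref{C1} says that $\bM g(\bm U)=\bm0$. Some restriction on $g$ is unavoidable for fixed designs. If the $U_i$ are distinct, polynomial interpolation absorbs $\bX\bbeta$ into $g$, so a method with ${\rm FDR}\le q$ for all smooth $g$ makes a selection with probability at most $q$, whatever $\bbeta$ is. Without Condition \ref{C1}, both bounds of Theorem \ref{main} hold with an added term $\|\bM g(\bm U)\|_2/(\sigma\sqrt{2\pi})$. Indeed, the error proportions lie in $[0,1]$, and shifting $N(\bm\mu,\sigma^2\bI_n)$ by $\bm r$ changes it in total variation by $2\Phi(\|\bm r\|_2/(2\sigma))-1\le\|\bm r\|_2/(\sigma\sqrt{2\pi})$, where $\Phi$ is the standard normal distribution function.
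\end{remark}

\begin{remark}\label{remC2}
Orthogonality of $\tU$ to $\bX^*$ alone does not imply Condition \ref{C2}. If $n\ge2p+K$, Step 1 achieves the condition for every admissible $\bD$. If $p+K\le n<2p+K$, one can set $2p+K-n$ of the $s_j$ to zero, giving up those variables, so that $\bC$ needs only $n-p-K$ rows. If $\sigma$ is known, any solution of (\ref{gram}) can be used: add independent $N(\bm0,\sigma^2\PZ)$ noise to $\bm Y^*$ and apply Theorem \ref{main} with $\bZ=\mathbf 0$.
\end{remark}

\section{Stab-GKnock without rotation}\label{norot}

We now take $\bQ=\bI_n$ and the SPD statistic, as in the original algorithm. On fixed designs the guarantee fails, even when both conditions hold.

\begin{proposition}[Failure on a fixed design]\label{counter}
Let $q,\eta\in(0,1)$, $p\ge1+1/q$ and $n=10p$. There are a design and knockoffs of the form (\ref{construct}), satisfying Conditions \ref{C1} and \ref{C2} with $\bbeta=\bm0$ and $g=0$, such that for all sufficiently large $L$ and all sufficiently small $\lambda/\sigma$ the unrotated procedure has
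\[
{\rm FDR}\ge1-\eta,\qquad {\rm mFDR}\ge(1-\eta)\frac{p}{p+1/q}.
\]
This holds for both thresholds, whether the counts use weak or strict inequalities.
\end{proposition}

Any prescribed $\lambda$ is covered by taking $\sigma$ large. The example, given in S.5, uses the fact that a column can be selected in both halves of the sample only if it is nonzero on both. It refutes Theorem 3 of \cite{Su2023} as printed, and by Lemma \ref{identity} also their sign-flip lemma. It does not contradict their simulations, which use random designs. In fact, a Gaussian design supplies the rotation by itself.

\begin{theorem}[Gaussian designs]\label{gauss}
Let $n\ge2p+K$, and let the rows of $\bX$ be i.i.d.\ $N_p(\bm\mu,\bSigma)$ with $\bSigma\succ0$, independent of $(\bm U,\bm\varepsilon)$. In (\ref{construct}), let $\bD$ and $\bC$ be functions of $\bSigma^*$. Given the data, draw $\tU$ uniformly among the orthonormal $p$-frames orthogonal to $[\bX^*,\bZ]$. Then both bounds of Theorem \ref{main} hold with $\bQ=\bI_n$, for every function $g$.
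\end{theorem}

Theorem \ref{gauss} is essentially Theorem 3.1 of \cite{HJ2020}, with the intercept replaced by the spline basis. In S.4 we derive it from the same reflection.

\section{Conclusion}\label{concl}

Finite-sample error control for Stab-GKnock comes down to two facts. A swap is a reflection, and a sign flip moves the $+1$ in the threshold. The subsampling statistic needs rotational symmetry, which can come from the design or from one random rotation. How this rotation affects power on non-Gaussian designs is a question we leave open.

\section*{Supplementary material}

\subsection*{S.1\quad Proof of Lemma \ref{flip}}

Fix $j\in\cS^c$ and let $\bm d=\bm X_j^*-\widetilde{\bm X}_j$ be the difference of columns $j$ and $j+p$ of $\bA$. By Condition \ref{C2},
\[
\bA^{\T}\bm d=s_j(\bm e_j-\bm e_{j+p}),\qquad \|\bm d\|_2^2=2s_j,\qquad \bZ^{\T}\bm d=\bm0.
\]
Let $\bH=\bI_n-\bm d\bm d^{\T}/s_j$ be the reflection along $\bm d$, with $\bH=\bI_n$ if $\bm d=\bm0$. Then $\bH\in\mathcal O$, $\bH^2=\bI_n$, and
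\[
\bH\bA=\bA-\bm d(\bm e_j-\bm e_{j+p})^{\T}=\bA_{\swap(j)}.
\]
Since $\beta_j=0$, the reflection fixes $\bX^*\bbeta$. It also commutes with $\bM$, so $\bH\bm Y^*\eqd\bm Y^*$ by Condition \ref{C1}. Haar invariance and independence give $(\bQ\bH,\bH\bm Y^*)\eqd(\bQ,\bm Y^*)$. Substituting this pair in (\ref{W}) and using (\ref{anti}),
\[
\bm W\eqd w(\bQ\bH\bA,\bQ\bH^2\bm Y^*)=w\big((\bQ\bA)_{\swap(j)},\bQ\bm Y^*\big)=\bm W^{(j)}.\tag*{$\square$}
\]

\subsection*{S.2\quad Proof of Lemma \ref{identity}}

The two ratios in (\ref{key}) are the sums over $j\in\cS^c$ of
\[
f_j(\bm W)=\frac{\bm1(W_j\ge T)}{R(T)+c}
\qquad\text{and}\qquad
h_j(\bm W)=\frac{\bm1(W_j\le-T')}{1+R(T')+c}.
\]
We claim that $f_j(\bm v)=h_j(\bm v^{(j)})$ for every $\bm v\in\mathbb R^p$. If $v_j\le0$, both sides vanish. If $v_j>0$, the flip leaves $\mathcal W$ unchanged, and at each $t\in\mathcal W$ with $t\le v_j$ it raises $N(t)$ by one and lowers $R(t)$ by one. So such a $t$ satisfies the inequality in (\ref{T}) for $\bm v$ exactly when it satisfies the one in (\ref{Tprime}) for $\bm v^{(j)}$. If none does, both sides vanish. Otherwise the least one equals both $T(\bm v)$ and $T'(\bm v^{(j)})$, so both numerators are one and the denominators agree. This proves the claim.

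For $j\in\cS^c$ we get $\E f_j(\bm W)=\E h_j(\bm W^{(j)})=\E h_j(\bm W)$, and summing gives the equality in (\ref{key}). The ratio on the right is at most $q$ by (\ref{Tprime}), since $N_0\le N$ and $N(\infty)=0$.\qed

\subsection*{S.3\quad Proof of Theorem \ref{main}}

By Lemma \ref{flip}, Lemma \ref{identity} applies. Since $R(T)=|\hS|$ and $R_0(T)=|\hS\cap\cS^c|$, the left side of (\ref{key}) is the mFDR when $c=1/q$ and the FDR when $c=0$. If $w$ is sufficient, then $w(\bQ\bA,\bQ\bm Y^*)=w(\bA,\bm Y^*)$, so the rotation can be omitted.\qed

\subsection*{S.4\quad Proof of Theorem \ref{gauss}}

Condition on $\bm U$, $\bm\varepsilon$ and the Gram matrix of $\bM\bX$, which is almost surely invertible. This fixes the column scaling, $\bD$, $\bC$ and the vector $\bm r=\bM(g(\bm U)+\bm\varepsilon)$.

B-splines sum to one, so $\bM$ removes the mean of $\bX$. Before conditioning on its Gram matrix, we therefore have $\bM\bX=\bM\mathbf G\bSigma^{1/2}$, where $\mathbf G$ has i.i.d.\ standard normal entries. Each $\bO\in\mathcal O$ preserves the law of this matrix and leaves its Gram matrix unchanged, so it preserves the conditional law of $\bX^*$. It also maps a uniform frame orthogonal to $[\bX^*,\bZ]$ to a uniform frame orthogonal to $[\bO\bX^*,\bZ]$. By (\ref{construct}), $\bO\bA\eqd\bA$. Hence $\bQ\bA\eqd\bA$ for an independent Haar matrix $\bQ$.

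Fix $j\in\cS^c$. Given $\bA$, the reflection of S.1 yields $\bQ\bA\eqd\bQ\bH\bA=(\bQ\bA)_{\swap(j)}$. Thus $\bA\eqd\bA_{\swap(j)}$. The response $\bm Y^*=\bX^*\bbeta+\bm r$ involves neither of the swapped columns, so $(\bA,\bm Y^*)\eqd(\bA_{\swap(j)},\bm Y^*)$. By (\ref{anti}), Lemma \ref{identity} applies to $w(\bA,\bm Y^*)$. Averaging over the conditioning variables finishes the proof.\qed

\subsection*{S.5\quad Proof of Proposition \ref{counter}}

Divide the rows into $p$ blocks of ten, and let $U$ be constant on each block. Take any spline basis with $K\le p$, and choose the block values so that $\bZ$ has full column rank. Support $\bm X_j$ on the first six rows of block $j$. Support $\widetilde{\bm X}_1$ on the last four rows of block $1$, and $\widetilde{\bm X}_j$ for $j\ge2$ on the last two rows of block $j$. Give each column unit length, with entries of equal size and alternating sign on its support.

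Each column sums to zero within its block, so it is orthogonal to $\bZ$. The supports are disjoint. Thus $\bX^*=\bX$ and $\bA^{\T}\bA=\bI_{2p}$, and (\ref{construct}) holds with $\bD=\bC=\bI_p$ and $\tU=\tX$. With $\bbeta=\bm0$ and $g=0$, both conditions are satisfied.

Because the supports are disjoint, (\ref{lasso}) separates by coordinate. Let $|I|=n/2$, and let $\bm v$ be the $k$-th column $\bm a_k$ of $\bA$ with its entries outside $I$ set to zero. Then
\[
\widehat b_k(I)\ne0\iff|\bm v^{\T}\bm Y^*|>n\lambda/2.
\]
If $\bm v\ne\bm0$, then $\bm a_k^{\T}\bM\bm v=\|\bm v\|_2^2>0$, so $\bm v^{\T}\bm Y^*/\sigma\sim N(0,\|\bM\bm v\|_2^2)$ is nondegenerate. There are finitely many pairs $(k,I)$. Hence, for small $\lambda/\sigma$, the following holds with probability at least $1-\eta/2$ for all $k$ and $I$ at once: column $k$ is selected on both $I$ and $I^c$ exactly when its support meets both.

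A given set of $r\le6$ rows meets both halves of a uniform split with probability
\[
\pi_r=1-2\prod_{i=0}^{r-1}\frac{n/2-i}{n-i},
\]
and $\pi_2<\pi_4<\pi_6$. On the event above, the law of large numbers makes $W_1$ approach $\pi_6-\pi_4$, and every other $W_j$ approach $\pi_6-\pi_2$, as $L\to\infty$. The split frequencies do not depend on $\lambda$ or $\sigma$. So for large $L$, with probability at least $1-\eta$,
\[
0<W_1<\min_{j\ge2}W_j.
\]
In that case no statistic is negative, and $p-1\ge1/q$ statistics strictly exceed $W_1$. Every version of the threshold then equals $W_1$, and all $p$ variables are selected. All of them are null, which gives both lower bounds.\qed

\end{document}
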